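# Long-Term Effects of Adaptively Chosen Treatments: Logarithmic Bounds on the Cost of Reusing Historical Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that evaluates novel treatments with a surrogate index runs a new short experiment for each treatment, but debiases every estimate with the same $n$ long-term records. We study $k$ treatments, each designed after the earlier estimates are seen. For $k\le n$, the orthogonal estimator of Battocchi et al. (2021) can then have bias of order $\sqrt{k/n}$, even with the true nuisance functions.

We construct a rounding scheme that estimates all $k$ debiasing terms with error $O\big(\log^{3/2}(n/\log k)\sqrt{\log k/n}\big)$. It requires bounded scores and residuals. In each round it also requires $n$ fresh short-term observations from a fixed population that covers the historical one. It uses no new long-term outcomes.

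We also prove that a logarithmic loss is unavoidable against a worst-case designer, who may know the true effects. For $k$ polynomial in $n$, the minimax error lies between the orders $\log n/\sqrt n$ and $\log^2 n/\sqrt n$. For treatments fixed in advance it is at most of order $\sqrt{\log n/n}$.

## 1 Introduction

New treatments are rarely designed from scratch. A marketing team combines the campaigns that looked best last quarter, and a product team refines the feature that had the largest projected return. When the projections come from a surrogate index (Athey et al., 2020), they all rest on one historical sample. That sample is hard to replace, since its outcomes took years to observe.

Battocchi et al. (2021) show how to use such a sample when it was generated by a dynamic treatment policy. Their estimator evaluates a dynamically adjusted index on the experiment and adds a debiasing term computed from the historical records. It is root-$n$ consistent for a treatment chosen independently of those records. But once the estimates guide the design of later treatments, the treatments begin to fit the noise in the historical outcomes. Running a new experiment does not remove this noise. We ask how much of the root-$n$ guarantee can be kept.

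Our first contribution shows that nearly all of it can. Suppose that scores and residuals are bounded, and that each round brings fresh surrogates from a fixed reference population covering the historical one, such as an untreated control group. We estimate the debiasing terms of $k$ adaptively chosen treatments within a factor $\log^{3/2}(n/\log k)$ of the non-adaptive rate $\sqrt{\log k/n}$. Accuracy $\alpha$ therefore takes $O(\alpha^{-2}\log^3(1/\alpha)\log k)$ long-term records. The effect estimates inherit this bound, together with the original estimator's nuisance remainders and the error of its dynamic adjustment.

Our second contribution shows that the guarantee cannot be kept in full. For large $k\le n$ and any procedure, a designer who knows the true effects can force error of order $\sqrt{\log k/n}$ in one fixed round. She can also force maximal error of order $\log k/\sqrt n$. Each exceeds its non-adaptive counterpart by a factor $\sqrt{\log k}$. For $k$ polynomial in $n$, our upper and lower bounds on the maximal error differ by one factor of $\log n$. We do not close this gap.

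Our work connects surrogate methods with adaptive data analysis. Kallus and Mao (2020) and Chen and Ritzwoller (2023) give efficiency theory for a fixed treatment, and Kawato (2026) studies adaptive design within one experiment. In the statistical query model of Dwork et al. (2015a), the best upper bounds we know are those of Bassily et al. (2016). Up to logarithms, they are $k^{1/4}n^{-1/2}$ and, on a finite domain $\mathcal X$, $(\sqrt{\log|\mathcal X|}\log k/n)^{1/3}$. The second uses the algorithm of Hardt and Rothblum (2010). A known reference measure removes the domain size from its analysis but leaves the exponent $1/3$. With reference data, we improve both bounds by a power of $n$ whenever $k$ is polynomial in $n$.

Earlier lower bounds concern other models. Wang et al. (2016) obtain $k^{1/4}n^{-1/2}$ for a restricted class of rules in a Gaussian setting. Lyu and Talwar (2025) show that the exponent $1/3$ is necessary for procedures that are also accurate on the whole sample, which ours need not be. The bounds of Hardt and Ullman (2014) and Steinke and Ullman (2015) hide the support of the population, which reference data would reveal. They also do not exceed the non-adaptive rate when $k\le n$. We know of no earlier bound that does so in this range for all procedures.

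Several ingredients are borrowed. Counting short transcripts is due to Dwork et al. (2015b) and Blum and Hardt (2015). Updating a predictor only when it errs follows Hardt and Rothblum (2010) and Hébert-Johnson et al. (2018). The new step is to apply these ideas to a telescoping sum of differences between folds. Our lower bound adapts boosting (Freund and Schapire, 1997) and reconstruction from exponentially many queries (Dinur and Nissim, 2003). Like Elder (2016), it accounts for what the designer's choices reveal.

## 2 Problem and Methodology

Consider a firm that tests a sequence of customer incentives. Let $S$ be a customer's short-term surrogates. The orthogonal estimator of Battocchi et al. (2021) has three steps.

1. Remove the effects of later treatments from the historical long-term outcomes, and fit a surrogate index $\hat g$. Let $R$ be the adjusted outcome minus $\hat g(S)$.
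2. Run an experiment and measure the effect of the new incentive on $\hat g(S)$.
3. Add an estimate of $F(q)=\mathbb E_o[q(S)R]$. Here $\mathbb E_o$ is the historical expectation, and the score $q$ describes how the incentive changes the distribution of $S$.

The first step is done once and the second uses new data. The third returns to the same records for every incentive.

### 2.1 A two-stage example

Let $\mu$ be the historical law of $S$. Any function $q$ with $|q|\le1$ and $\mu$-mean zero defines an experiment:

$$T\sim\mathrm{Bernoulli}(1/2),\qquad S\mid T\ \text{ has density }1+Tq\text{ with respect to }\mu. \tag{1}$$

Suppose that the long-term outcome $Y$ needs no dynamic adjustment. The long-term effect is then $\mathbb E_o[q(S)Y]$.

**Reuse without protection.** Let $S$ be uniform on $\{\pm1\}^k$ and let $Y$ be an independent random sign. Take $k\le n$, both odd. The true index and all effects are zero. With the true nuisances, the orthogonal estimate is $n^{-1}\sum_iq(S^i)Y^i$.

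The firm first tests $q_t(s)=s_t$ for $t\le k$, and records the sign $w_t$ of each estimate. It then combines what appeared to work by testing $q(s)=\operatorname{sign}(\sum_tw_ts_t)$.

For each record $i$, the signs $w_tS^i_tY^i$ are independent over $t$. Their mean is the expected absolute value of a first-stage estimate, which is at least $(2n)^{-1/2}$ by Khintchine's inequality. Let $M(b)$ be the expected majority of $k$ independent signs with mean $b$. Then $M(0)=0$, $M$ is increasing, and

$$M'(b)=k\binom{k-1}{(k-1)/2}2^{-(k-1)}(1-b^2)^{(k-1)/2}\ge c\sqrt k\qquad\text{for }0\le b\le(2k)^{-1/2}.$$

The last estimate therefore has bias at least $c'\sqrt{k/n}$. This is the paradox of Freedman (1983) in the surrogate setting.

**A chain of folds.** Split the records into $L$ folds. Let $F_\ell(q)$ be the average of $q(S)R$ on fold $\ell$, and put $F_0=0$. Then

$$F_L(q)=\sum_{\ell=1}^L\big(F_\ell(q)-F_{\ell-1}(q)\big).$$

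We keep a predictor for each difference, which can be evaluated from short-term data alone. A prediction is corrected, and its predictor updated, only when it misses by more than a tolerance. We release the sum of the corrected predictions, which is close to $F_L(q)$.

For $\ell\ge2$, the difference being predicted is pure sampling noise. Its predictor can be corrected often only if much has been revealed about the two folds involved. We show that the number of corrections has a bound that decays geometrically in $\ell$. With logarithmically many folds, the last predictor is never corrected. The treatments then do not adapt to the last fold, and $F_L(q)$ stays accurate.

## 3 Formal Setting

A historical record is a trajectory $(S_1,Y_1,T_2,S_2,\dots,T_M,S_M,Y_M)$, with $M$ fixed. Write $S=S_1$. The adjusted outcome and the dynamically adjusted surrogate index are

$$Y^{\rm adj}(\vartheta)=\sum_{j=1}^MY_j-\sum_{j=2}^M\vartheta_j^\top\Phi_{o,j},\qquad g(s)=\mathbb E_o[Y^{\rm adj}(\vartheta)\mid S=s].$$

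The $\Phi_{o,j}$ are known features of $(T_j,S_{j-1})$, and $\vartheta$ holds the true effects of the historical treatments.

Experiment $t$ observes $(S_0,T,S)$ and has a known scalar feature $\Phi=\phi_t(T,S_0)$. Let $p_t(S_0)=\mathbb E_t[\Phi\mid S_0]$ and $\tilde\Phi=\Phi-p_t(S_0)$. Our target is

$$\theta_t=\mathbb E_t[\tilde\Phi\,g(S)]\,\big/\,\mathbb E_t[\tilde\Phi^2]. \tag{2}$$

Under their Markovian graph, linear blip model and dynamic invariance assumption, Battocchi et al. (2021, Theorem 6.5) show that (2) is the long-term effect per unit of $\Phi$. We use only the formula. The remaining nuisances are

$$h_t(S_0)=\mathbb E_t[g(S)\mid S_0],\qquad q_t^*(S)=\frac{dP_t}{dP_o}(S)\,\mathbb E_t[\tilde\Phi\mid S],$$

where the density ratio of the two laws of $S$ is assumed to exist.

A separate pilot sample supplies $\hat\vartheta$ and $\hat g$, and we condition on it. The $n$ main records give independent copies of $(S,R)$, where $R=Y^{\rm adj}(\hat\vartheta)-\hat g(S)$.

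**Definition 3.1 (Reuse problem).** An evaluator holds the $n$ records. In round $t=1,\dots,k$, a designer submits a measurable score $q_t:\mathcal S\to[-1,1]$. The evaluator releases an estimate $a_t$ of $F(q_t)=\mathbb E_o[q_t(S)R]$. The designer may know all population laws, may randomize, and may use all earlier releases. She has no other access to the records.

**Assumption 3.2 (Bounded residuals and reference data).** We have $|R|\le1$. For a known $K\ge1$, there is a law $\mu$ such that $P_o(S\in A)\le K\mu(A)$ for all measurable $A$. After $q_t$ is submitted, the evaluator receives $n$ fresh independent draws from $\mu$, with empirical measure $\hat\mu_t$.

The reference draws contain no outcomes, and $\mu$ may be unknown. They can be units set aside from each control arm, provided that the control population stays fixed. If $\mu$ is known, one can take $\hat\mu_t=\mu$.

**Notation.** We write $\mu(f)=\int f\,d\mu$, $\|f\|^2=\mu(f^2)$ and $x\wedge y=\min(x,y)$. The norms $\|\cdot\|_{2,o}$ and $\|\cdot\|_{2,t}$ are the $L^2$ norms in the historical population and in experiment $t$. The constant $C_K$ depends only on $K$.

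## 4 Surrogates with Adaptive Treatments: Estimation

The outline in Section 2 needs one addition. A designer who learns where the records of an early fold lie can make a predictor very large on a small set. We therefore retire any region on which a predictor becomes large, and pass that region to a new chain with its own folds. The retired regions shrink geometrically, so this costs only a constant factor.

For $k\ge2$ and $0<\delta\le1/2$, set

$$\kappa=\log(10k^3/\delta),\qquad L=\lceil\log(en/\kappa)\rceil,$$

$$v_r=16^{-r},\qquad \varepsilon_r=2^{11+r}K^2\frac{L\kappa}{n},\qquad \lambda_r=\sqrt{32v_r\varepsilon_r},\qquad m_r=\Big\lfloor\frac{n}{2^{r+1}L}\Big\rfloor.$$

Let $r_*$ be the least $r\ge0$ with $\varepsilon_r>v_r$.

> **Algorithm 1: Chained rounding of the debiasing term**
>
> For each $0\le r<r_*$, give chain $r$ its own $L$ disjoint folds of $m_r$ records. Let $F_{r,\ell}(f)$ be the average of $f(S)R$ on fold $\ell$ of chain $r$, and let $F_{r,0}=0$. Initialize functions $u_{r,\ell}=0$ for $1\le\ell\le L$. In round $t$:
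>
> 1. Put $B_{-1}=\mathcal S$ and $B_r=\{s:\max_\ell|u_{r,\ell}(s)|>12K\}$. Put $f_r=q_t\mathbf 1_{B_{r-1}\setminus B_r}$.
> 2. Among the integers $j$ with $\lambda_r|j|\le48Kv_r$, let $j_{r,\ell}$ be nearest to
> $$\big[F_{r,\ell}(f_r)-F_{r,\ell-1}(f_r)-\hat\mu_t(u_{r,\ell}f_r)\big]/\lambda_r.$$
> 3. Release $a_t=\sum_{r,\ell}\big[\hat\mu_t(u_{r,\ell}f_r)+\lambda_rj_{r,\ell}\big]$.
> 4. Update $u_{r,\ell}\leftarrow u_{r,\ell}+\dfrac{\lambda_rj_{r,\ell}}{4v_r}f_r$.

Two boundary cases are handled directly. If $\kappa>n$ or $\varepsilon_0>1$, release zero. Otherwise, if $k<L$, use a separate fold of $\lfloor n/k\rfloor$ records in each round.

**Theorem 4.1 (Reuse of the historical sample).** Suppose that Assumption 3.2 holds and $\log(k/\delta)\le n$. For every designer, with probability at least $1-\delta$,

$$\max_{t\le k}|a_t-F(q_t)|\le C_K\,\alpha_{n,k,\delta},\qquad \alpha_{n,k,\delta}=\log^{3/2}\!\Big(\frac{en}{\log(k/\delta)}\Big)\sqrt{\frac{\log(k/\delta)}{n}}.$$

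The bound does not depend on the dimension of $S$, and it needs no smoothness or sparsity. The algorithm uses polynomially many evaluations of the submitted scores.

To estimate effects, fit $\hat p_t,\hat h_t,\hat q_t$ from the pilot sample and a training part of experiment $t$. Submit $\hat q_t$ to Algorithm 1, rescaling scores and residuals by constants if needed. Let $\mathbb E_{t,n}$ average over $n$ further units of the experiment, and set

$$\hat\theta_t=\frac{\mathbb E_{t,n}\big[(\Phi-\hat p_t(S_0))(\hat g(S)-\hat h_t(S_0))\big]+a_t}{\mathbb E_{t,n}\big[(\Phi-\hat p_t(S_0))^2\big]}.$$

This is the orthogonal estimator, with $a_t$ in place of its historical average.

**Corollary 4.2 (Long-term effects).** In the setting of Theorem 4.1, suppose that outcomes, features, $\vartheta$, $\hat\vartheta$ and all fitted functions are bounded by a constant. Suppose also that $\mathbb E_t[\tilde\Phi^2]\ge c_0>0$ in every round. Put $\nu_g=\hat g-g$, $\nu_p=\hat p_t-p_t$, $\nu_h=\hat h_t-h_t$ and $\nu_q=\hat q_t-q_t^*$. If $n\ge C\log(k/\delta)$, then with probability at least $1-2\delta$, for all $t\le k$,

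$$|\hat\theta_t-\theta_t|\le C\Big(\alpha_{n,k,\delta}+\|\hat\vartheta-\vartheta\|_2+\|\nu_q\|_{2,o}\|\nu_g\|_{2,o}+\|\nu_p\|_{2,t}\|\nu_g-\nu_h+\theta_t\nu_p\|_{2,t}\Big).$$

Here $C$ depends only on $K$, $c_0$, the bound and the dimension of $\vartheta$.

The two products correspond to those in the nuisance rate assumption of Battocchi et al. (2021). The dynamic adjustment is estimated once, and its error does not grow with $k$. The corollary bounds errors and does not assert asymptotic normality.

## 5 Surrogates with Adaptive Treatments: Lower Bounds

Our lower bounds hold under conditions favorable to the evaluator. The historical law of $S$ is a known uniform law $\mu$ on a finite set. The long-term outcome is a sign $Y$, and later treatments are known to have no effect. Every experiment has the form (1), and its function $q_t$ is revealed. Thus $\theta_t=\mathbb E_o[q_t(S)Y]$, which is the reuse problem with $R=Y$ and $K=1$. The evaluator can simulate unlimited experimental and reference data.

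**Theorem 5.1 (Cost of adaptivity).** There are absolute constants $c,C_0>0$ such that the following holds for $k\ge C_0$ and $n\ge C_0\log k$. For every evaluator with $n$ long-term records, and for each statement below, there are a historical law and a designer of the form just described for which the statement holds. The designer may depend on the law.

(a) With probability greater than $1/4$,
$$\max_{t\le k}|a_t-\theta_t|\ge c\,\log^{1/2}\!\Big(k\wedge\frac n{\log k}\Big)\sqrt{\frac{\log k}{n}}.$$

(b) For some non-random $t\le k$, with probability greater than $1/3$,
$$|a_t-\theta_t|\ge c\sqrt{\frac{\log(k\wedge n)}{n}}.$$

Part (b) rules out a root-$n$ guarantee that holds separately for each treatment once $k$ grows.

Resubmitting the treatments whose estimates were wrong would not prove the theorem, because it would tell the evaluator which estimates to reverse. Our designer also resubmits a random share of the correct ones. Each resubmission then weakens the evaluator's evidence for its last answer by a fixed amount, until the evidence in the historical sample is used up.

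Let $\mathcal E(n,k)$ be the infimum of the $\alpha$ for which some evaluator guarantees $\Pr(\max_t|a_t-F(q_t)|>\alpha)\le1/4$. The guarantee must hold for all designers, all surrogate spaces and all laws satisfying Assumption 3.2. Theorems 4.1 and 5.1 give the following.

**Corollary 5.2 (Minimax error).** For $k\ge C_0$ and $n\ge C_0\log k$,

$$c\,\log^{1/2}\!\Big(k\wedge\frac n{\log k}\Big)\ \le\ \frac{\mathcal E(n,k)}{\sqrt{\log k/n}}\ \le\ C_K\log^{3/2}\!\Big(\frac n{\log k}\Big).$$

For scores fixed in advance, Hoeffding's inequality bounds the same ratio by a constant.

## 6 A High-Dimensional Linear Example

In the linear Markovian model of Battocchi et al. (2021, Section 7), the index is $g(s)=\beta^\top s$. A novel treatment shifts the mean of $S$ by a vector $A_t$, so $\theta_t=A_t^\top\beta$. Let $\Sigma=\mathbb E_o[SS^\top]$ and $R=Y^{\rm adj}(\vartheta)-\hat\beta^\top S$. For any vector $b_t$,

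$$\theta_t=A_t^\top\hat\beta+\mathbb E_o[R\,b_t^\top S]+(A_t-\Sigma b_t)^\top(\beta-\hat\beta).$$

The debiasing term can therefore use a linear score, with $b_t$ an estimate of $\Sigma^{-1}A_t$. For such scores the Euclidean inner product replaces the reference data.

**Theorem 6.1 (Linear scores).** Let $S\in\mathbb R^p$, with $p$ arbitrary. Suppose that, for a known $K\ge1$, we have $\mathbb E_o\exp(|R\,b^\top S|/K)\le2$ for every unit vector $b$. Suppose that the designer submits scores $q_t(s)=b_t^\top s$ with $\|b_t\|_2\le1$, and that $\log(k/\delta)\le n$. Then an evaluator with no reference data attains the bound of Theorem 4.1.

The moment condition holds with a constant $K$ when $(S,R)$ is centered Gaussian and both $\|\Sigma\|_{\rm op}$ and the variance of $R$ are bounded.

## A Proofs for Section 4

We use Bernstein's inequality (Boucheron et al., 2013, Chapter 2) in the following form. Consider $m$ independent copies of a variable that has variance at most $\sigma^2$ and lies within $b$ of its mean. With probability at least $1-2e^{-x}$, their average is within $\sqrt{2\sigma^2x/m}+bx/(3m)$ of the mean.

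### A.1 Proof of Theorem 4.1

We have $\log(k/\delta)\le\kappa\le5\log(k/\delta)$, so it suffices to bound the error by $C_KL^{3/2}\sqrt{\kappa/n}$. If $\kappa>n$ or $\varepsilon_0>1$, the bound in the theorem exceeds one for large $C_K$, and releasing zero suffices. If $k<L$, Hoeffding's inequality bounds all errors of the split estimator by $2\sqrt{L\kappa/n}$.

Assume from now on that none of these cases holds. Then $r_*\le L$, so there are at most $L^2\le k^2$ folds. They use at most $n$ records in total. For $r<r_*$,

$$\varepsilon_r\le v_r,\qquad \frac{\kappa}{m_r}\le\frac{\varepsilon_r}{2^9K^2},\qquad \frac\kappa n\le\frac{\varepsilon_r}{2^{11}K^2}. \tag{3}$$

**Invariants.** The following facts hold for any integers in the range allowed by step 2, however they are chosen. The function $u_{r,\ell}$ changes only on $B_{r-1}\setminus B_r$, and by at most $12K$ per round. Hence:

- $|u_{r,\ell}|\le24K$ at all times.
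- Each set $B_r$ grows with time.
- $u_{r,\ell}$ vanishes outside $B_{r-1}$, so $B_r\subseteq B_{r-1}$.

In particular, in every round,

$$q_t=\sum_{r<r_*}f_r+q_t\mathbf 1_{B_{r_*-1}}. \tag{4}$$

Fix a chain and drop the index $r$. Let $f_t$ be its input in round $t$, and let $j_{\ell,t}$ be its integers. Let $u_{\ell,t}$ be its functions at the start of round $t$, and $u_\ell$ their values after round $k$. Put

$$N_\ell=\sum_{t\le k}j_{\ell,t}^2,\qquad N_0=N_{L+1}=0.$$

**The reference samples.** The sample defining $\hat\mu_t$ is independent of $u_{\ell,t}f_t$. If $\mu(f_t\ne0)\le v$, then Bernstein's inequality and (3) give

$$|(\hat\mu_t-\mu)(u_{\ell,t}f_t)|\le24K\sqrt{\frac{2v\kappa}n}+\frac{16K\kappa}n\le\sqrt{2v\varepsilon}=\frac\lambda4, \tag{5}$$

with conditional probability at least $1-2e^{-\kappa}$. This implication holds for all chains, levels and rounds, except with probability $2k^3e^{-\kappa}$.

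**What is revealed about one fold.** Let $u$ be a fixed function with $|u|\le24K$. Then $Ru(S)$ has variance at most $K\|u\|^2$. With probability at least $1-2e^{-x}$,

$$|(F_\ell-F)(u)|\le\|u\|\sqrt{\frac{2Kx}m}+\frac{16Kx}m\le\frac{\|u\|^2}8+\frac{20Kx}{m}\le\frac{\|u\|^2}8+\frac{\varepsilon}{16}\cdot\frac x\kappa. \tag{6}$$

Fold $\ell$ enters the interaction only through the integers $(j_{\ell,t},j_{\ell+1,t})_{t\le k}$. For $\ell=L$, the second sequence is absent. Condition on all other folds of all chains, on the reference samples, and on the designer's randomness.

For each admissible integer array $z$, run the whole interaction with $z$ substituted for those integers. Everything in this run is independent of fold $\ell$. Apply (6) with $x=\kappa(1+\|z\|_1)$ to the functions $u_\ell$, $u_{\ell+1}$ (if $\ell<L$) and $\sqrt{\varepsilon/v}\,f_t$ for $t\le k$ that the run produces. There are at most $2k$ such functions, and

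$$\sum_ze^{-\kappa\|z\|_1}\le\Big(1+\frac2{10k-1}\Big)^{2k}<2.$$

All these inequalities therefore hold except with probability $8ke^{-\kappa}$.

The actual interaction is the run in which $z$ is the actual array. For that array, $\|z\|_1\le N_\ell+N_{\ell+1}$. So each of the listed functions $u$ from the actual interaction satisfies

$$|(F_\ell-F)(u)|\le\frac{\|u\|^2}8+\frac\varepsilon{16}(1+N_\ell+N_{\ell+1}). \tag{7}$$

By a union bound over folds, (5) and (7) hold throughout with probability at least $1-10k^3e^{-\kappa}=1-\delta$. The rest of the proof is deterministic on this event.

We prove by induction on $r$ that the final set $B_{r-1}$ has $\mu$-measure at most $v_r$. This is immediate for $r=0$. Assume it for the chain under consideration. Then all $f_t$ and $u_\ell$ vanish outside one set of measure at most $v$.

**Progress of the predictors.** Let $\Delta_\ell=F_\ell-F_{\ell-1}$ and $\Psi_\ell(u)=\Delta_\ell(u)-\|u\|^2/2$. If step 2 rounds a number $x$ to $j$, then $jx\ge j^2/2$, even at the ends of the allowed range. Write $j=j_{\ell,t}$. By (5) and $|j|\le j^2$,

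$$j\,\big[\Delta_\ell(f_t)-\mu(u_{\ell,t}f_t)\big]\ge\frac{\lambda j^2}4.$$

Since $\|f_t\|^2\le v$, the update in step 4 increases $\Psi_\ell$ by at least

$$\frac{\lambda}{4v}\cdot\frac{\lambda j^2}4-\frac12\Big(\frac{\lambda j}{4v}\Big)^2v=\frac{\lambda^2j^2}{32v}=\varepsilon j^2.$$

Summing over rounds gives

$$\varepsilon N_\ell+\tfrac12\|u_\ell\|^2\le\Delta_\ell(u_\ell). \tag{8}$$

**Geometric decay.** For $\ell\ge2$, write $\Delta_\ell=(F_\ell-F)-(F_{\ell-1}-F)$ and apply (7) to both folds. For $\ell=1$, write $\Delta_1=(F_1-F)+F$ and use

$$F(u_1)\le K\mu(|u_1|)\le K\sqrt v\,\|u_1\|\le\tfrac18\|u_1\|^2+2K^2v.$$

In both cases, (8) gives

$$\varepsilon N_\ell+\tfrac14\|u_\ell\|^2\le\frac\varepsilon{16}\big(2+N_{\ell-1}+2N_\ell+N_{\ell+1}\big)+2K^2v\,\mathbf 1\{\ell=1\}.$$

If $N_\ell\ge1$, then $2\le2N_\ell$. If $N_\ell=0$, then $u_\ell=0$. Either way,

$$\tfrac34\varepsilon N_\ell+\tfrac14\|u_\ell\|^2\le\frac\varepsilon{16}(N_{\ell-1}+N_{\ell+1})+2K^2v\,\mathbf 1\{\ell=1\}.$$

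Multiply by $4^{\ell-1}$ and sum over $\ell$. The neighboring terms contribute at most $\frac{17}{64}\varepsilon\sum_\ell4^{\ell-1}N_\ell$. Since $\frac34-\frac{17}{64}\ge\frac14$, we obtain

$$\sum_{\ell=1}^L4^{\ell-1}\big(\varepsilon N_\ell+\|u_\ell\|^2\big)\le8K^2v. \tag{9}$$

This has three consequences.

1. By Markov's inequality, the final set $B_r$ has measure at most $8K^2v/(12K)^2\le v/16$. This completes the induction.
2. We have $\lambda|j_{\ell,t}|\le\sqrt{32v\varepsilon N_\ell}\le16Kv$ and $\lambda\le6v$. The restriction in step 2 therefore never binds, and each rounding error is at most $\lambda/2$.
3. Since $4^L\ge n/\kappa$, we have $4^{L-1}\varepsilon>8K^2$. Hence $N_L=0$.

**Accuracy.** By the second consequence and telescoping, the chain's contribution to $a_t$ is within $L\lambda/2$ of $F_L(f_t)$. By the third consequence and (7) with $u=\sqrt{\varepsilon/v}\,f_t$,

$$|(F_L-F)(f_t)|\le\sqrt{\frac v\varepsilon}\Big(\frac\varepsilon8+\frac\varepsilon{16}\Big)\le\frac\lambda2.$$

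The chain thus estimates $F(f_t)$ within $L\lambda$.

By the definition of $r_*$, we have $32^{-r_*}<\varepsilon_0$, so $v_{r_*}\le\varepsilon_0^{4/5}\le\sqrt{\varepsilon_0}$. Also $\lambda_r=8^{-r/2}\sqrt{32\varepsilon_0}$. It now follows from (4) that

$$|a_t-F(q_t)|\le L\sum_r\lambda_r+Kv_{r_*}\le(9L+K)\sqrt{\varepsilon_0}\le C_KL^{3/2}\sqrt{\kappa/n}.\qquad\blacksquare$$

### A.2 Proof of Corollary 4.2

Regard the experiments and the fitting of nuisances as part of the designer. They depend on the main records only through earlier releases, so Theorem 4.1 applies.

Let $U_t$ and $V_t$ be the numerator and denominator of $\hat\theta_t$, with $\mathbb E_t$ in place of $\mathbb E_{t,n}$ and $F(\hat q_t)$ in place of $a_t$. Put $J_t=\mathbb E_t[\tilde\Phi^2]$. Both $\tilde\Phi$ and $g(S)-h_t(S_0)$ have mean zero given $S_0$, and $\mathbb E_t[\tilde\Phi\nu_g]=\mathbb E_o[q_t^*\nu_g]$. Hence

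$$U_t=\theta_tJ_t+\mathbb E_o[q_t^*\nu_g]-\mathbb E_t[\nu_p(\nu_g-\nu_h)]+F(\hat q_t),\qquad V_t=J_t+\mathbb E_t[\nu_p^2].$$

By the definition of $R$, we have $F(\hat q_t)=-\mathbb E_o[\hat q_t\nu_g]+O(\|\hat\vartheta-\vartheta\|_2)$. Therefore

$$U_t-\theta_tV_t=-\mathbb E_o[\nu_q\nu_g]-\mathbb E_t[\nu_p(\nu_g-\nu_h+\theta_t\nu_p)]+O(\|\hat\vartheta-\vartheta\|_2).$$

The experimental averages use fresh units. By Hoeffding's inequality, all $2k$ of them are within $C\sqrt{\log(k/\delta)/n}$ of their conditional means with probability at least $1-\delta$. Every denominator is then at least $c_0/2$. Since $\theta_t$ is bounded, Theorem 4.1 and the Cauchy–Schwarz inequality give the claim. $\blacksquare$

## B Proofs for Section 5

### B.1 A guessing game

**Lemma B.1.** Let $H$ be a sufficiently large integer and let $D=4^H$. Suppose that $0<\gamma\le1/2$ and $m\gamma^2\le H/100$. Let $b_1,\dots,b_D$ be independent uniform signs. For each $i$, independently, a guesser observes $m$ independent signs with mean $\gamma b_i$.

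In each of $HD^2$ steps, a designer who knows $b$ and the earlier guesses names an index $i$, and the guesser guesses $b_i$. There is a randomized designer against whom every guesser has error probability at least $0.39$, averaged over the steps.

*Proof.* **The designer.** She uses $H$ phases of $D^2$ steps, and starts with $W_0=\{1,\dots,D\}$. In phase $h$ she names each member of $W_{h-1}$ exactly $\lfloor D^2/|W_{h-1}|\rfloor$ times, in a fixed order. She names index 1 in any remaining steps.

For each member she then selects one of these guesses uniformly at random. If the selected guess is wrong, the member stays in $W_h$. If it is right, the member stays with probability $2/3$, independently of the others.

Let $e_h$ be the fraction of selected guesses that are wrong, with $e_h=0$ if $W_{h-1}$ is empty. Let $\bar e$ be the average of the $e_h$. When $W_{h-1}$ is nonempty, its members receive at least $D^2-D$ steps in equal shares. The average error probability is therefore at least $(1-1/D)\,\mathbb E\bar e$.

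**Accurate guessing leaves few indices.** Conditioning on $b$ and the past, we can write

$$|W_h|=\frac{2+e_h}3\,|W_{h-1}|+\zeta_h,\qquad \mathbb E\zeta_h^2\le D.$$

Each factor $(2+e_h)/3$ is at most one. On the event $\bar e\le0.4$, the inequality of arithmetic and geometric means gives

$$|W_H|\le0.8^HD+\sum_{h=1}^H|\zeta_h|. \tag{10}$$

**Many indices remain.** Let $\mathcal F_h$ be generated by the observations, the guesser's randomness, the coins used to select guesses, and $W_1,\dots,W_h$. The selected guesses of phase $h$ are $\mathcal F_{h-1}$-measurable. The probability that $i$ stays depends on $b$ only through $b_i$. The likelihood therefore factorizes, and the signs $b_i$ are independent given $\mathcal F_h$.

Put $\pi_{i,h}=\Pr(b_i=1\mid\mathcal F_h)$ and

$$Q_h=\sum_{i\in W_h}2\sqrt{\pi_{i,h}(1-\pi_{i,h})}\le|W_h|.$$

Condition on $\mathcal F_{h-1}$. Fix $i\in W_{h-1}$ and write $\pi=\pi_{i,h-1}$. Let $s_+$ and $s_-$ be its probabilities of staying when $b_i=1$ and $b_i=-1$. Whatever the selected guess is, $s_+s_-=2/3$.

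The index stays with probability $s=\pi s_++(1-\pi)s_-$. By Bayes' rule it then contributes $2\sqrt{\pi(1-\pi)s_+s_-}/s$ to $Q_h$. Its expected contribution is thus $\sqrt{2/3}$ times its previous one. The contributions are conditionally independent and lie in $[0,1]$, so

$$Q_h=\sqrt{2/3}\;Q_{h-1}+\zeta_h',\qquad \mathbb E(\zeta'_h)^2\le D.$$

The terms of $Q_0$ are also independent. Let $P_+$ and $P_-$ be the two laws of the $m$ observations on one index. Each term has mean $\sum_x\sqrt{P_+(x)P_-(x)}=(1-\gamma^2)^{m/2}\ge e^{-H/100}$. Put $\zeta'_0=Q_0-\mathbb EQ_0$. Since $\sqrt{2/3}\,e^{-1/100}>0.808$,

$$|W_H|\ge Q_H\ge0.808^HD-\sum_{h=0}^H|\zeta_h'|. \tag{11}$$

**Conclusion.** By (10), (11) and Markov's inequality,

$$\Pr(\bar e\le0.4)\le\frac{(2H+1)\sqrt D}{(0.808^H-0.8^H)D}=\frac{2H+1}{1.616^H-1.6^H}.$$

This tends to zero. Hence $(1-1/D)\,\mathbb E\bar e\ge0.39$ for large $H$. $\blacksquare$

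### B.2 Proof of Theorem 5.1

**The historical law.** Let $d=\lfloor\frac12\log_2k\rfloor$ for part (a), and $d=1$ for part (b). Set

$$m=\Big\lceil\frac{100n}d\Big\rceil,\qquad H=\Big\lfloor\frac{\log(k\wedge m)}{10}\Big\rfloor,\qquad D=4^H,\qquad \gamma^2=\frac H{100m}.$$

For large $C_0$, Lemma B.1 applies. Moreover,

$$HD^2\le32^H\le\sqrt k,\qquad HD\le8^H\le\sqrt m,\qquad D\gamma\le\tfrac1{10}.$$

Let $S=(Z,X)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}^D$. We call $Z$ the segment. Draw independent uniform signs $b_{z,i}$, and let $Y\in\{\pm1\}$ have conditional mean

$$g(z,x)=\gamma\sum_{i=1}^Db_{z,i}x_i.$$

For indices $i_1,\dots,i_d$ and $w\in\{\pm1\}^d$, the function $q_w(z,x)=w_zx_{i_z}$ has mean zero and takes values $\pm1$. It defines an experiment (1) with effect

$$\theta(w)=\frac\gamma d\sum_{z=1}^dw_zb_{z,i_z}. \tag{12}$$

**One segment is a guessing game.** Fix a segment $z$. The segment labels are independent of $b$. By Markov's inequality, at most $m$ records fall in segment $z$ with probability at least $0.99$.

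For such a record, put $\xi=YX$. Then $Y$ is uniform and independent of $\xi$. The vector $\xi$ has density $1+\gamma\sum_ib_{z,i}\xi_i\ge0.9$ with respect to the uniform law. In Lemma B.1 the corresponding density is $\prod_i(1+\gamma b_{z,i}\xi_i)$. By orthogonality of monomials, the $\chi^2$ divergence of the second law from the first is at most

$$\frac{(1+\gamma^2)^D-1-D\gamma^2}{0.9}\le2D^2\gamma^4.$$

For $m$ records, the Kullback–Leibler divergence is thus at most $2mD^2\gamma^4\le2\cdot10^{-4}$. By Pinsker's inequality, the total variation distance is at most $0.01$.

Now let the designer of Lemma B.1 play on the signs of segment $z$. Consider any guesser that uses the records of that segment and independent randomness. Its average error probability is at least $0.39-0.01-0.01=0.37$.

**Part (b).** When the designer of Lemma B.1 names $i$, submit $q(z,x)=x_i$ and take the sign of the released estimate as the guess. A wrong guess implies an error of at least $\gamma$. Hence, for some fixed step and some fixed $b$, the error is at least $\gamma$ with probability at least $0.37$. Here $\gamma\ge c\sqrt{\log(k\wedge n)/n}$. Any unused rounds are filled with $q=0$.

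**Part (a).** Run $d$ copies of the designer in parallel, one for each segment, with independent coins. In each step they name indices $i_1,\dots,i_d$. Submit all $2^d$ treatments $q_w$, and let $\hat w$ maximize the released estimate. Return $\hat w_z$ to copy $z$ as its guess. This uses $2^dHD^2\le k$ rounds.

Fix $z$. The signs, records and designers of the other segments can be simulated with independent randomness. So $\hat w_z$ is produced by a guesser of the kind considered above. Averaging over $z$, the expected fraction of wrong guesses over all steps and segments is at least $0.37$.

Suppose that every released estimate has error less than $\gamma/10$. In each step the largest value of (12) is $\gamma$, so $\theta(\hat w)\ge0.8\gamma$. At most a tenth of the guesses in that step are then wrong. It follows that

$$0.37\le0.1+\Pr\Big(\max_t|a_t-\theta_t|\ge\gamma/10\Big).$$

The probability on the right is therefore at least $0.27$ for some fixed $b$. Finally, $\gamma^2$ is of order $dH/n$, which is of order $\log k\cdot\log(k\wedge(n/\log k))/n$. $\blacksquare$

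## C Proof of Theorem 6.1

Identify each linear function with its coefficient vector, and let $\|\cdot\|$ be the Euclidean norm. Run one chain of Algorithm 1 with

$$v=1,\qquad m=\lfloor n/L\rfloor,\qquad \varepsilon=C_1K^2L\kappa/n,\qquad \lambda=\sqrt{32\varepsilon},$$

where $C_1$ is a large absolute constant. Replace $\hat\mu_t(uf)$ by $u^\top f$. Use the input $f_t=b_t$ while $\max_\ell\|u_\ell\|\le12K$, and $f_t=0$ afterwards. Then $\|u_\ell\|\le24K$ in every run.

The moment assumption and Jensen's inequality give $|F(u)|\le K\|u\|$. For fixed $u$ with $\|u\|\le24K$, Bernstein's inequality for sub-exponential variables gives

$$|(F_\ell-F)(u)|\le CK\|u\|\Big(\sqrt{\frac xm}+\frac xm\Big)\le\frac{\|u\|^2}8+\frac{C'K^2x}m$$

with probability at least $1-2e^{-x}$. These two facts settle the boundary cases as before: release zero if $\kappa>n$ or $\varepsilon>1$, and otherwise split the sample if $k<L$.

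In the remaining case, the last display implies (6) for large $C_1$, and the left side of (5) is zero. The derivation of (7), (8) and (9) is unchanged. By (9), the final vectors satisfy $\|u_\ell\|\le3K$. Had the chain stopped, one of them would have remained above $12K$ in norm. So $f_t=b_t$ in every round, and the accuracy argument of Appendix A.1 bounds every error by $L\lambda\le C_KL^{3/2}\sqrt{\kappa/n}$. $\blacksquare$
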